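# Short proofs of well-posedness for control systems with full or right reset, and counterexamples for general partial reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baños, Mulero, Barreiro and Davó stated a well-posedness theorem for reset control systems with a linear time-invariant base system, a strictly proper plant, Bohl inputs and a zero-crossing resetting law. It asserts global existence and uniqueness of solutions, and continuous dependence on the initial condition under a transversality hypothesis. This work gives a short, self-contained proof of both assertions for every full reset or right reset compensator, with a weaker transversality hypothesis. Both follow from one comparison of the error signal with an analytic function. For general partial reset, explicit fourth order examples show that both assertions are false as stated, and corrected versions are proved. Existence and uniqueness are equivalent to well-posedness of the reset instants if solutions may be continued through Zeno times. Continuous dependence holds before the first Zeno time if transversality is also required just after the resets.

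**Index Terms.** Reset control systems, impulsive dynamical systems, Zeno solutions, continuous dependence.

## I. INTRODUCTION

A reset compensator is a linear time-invariant (LTI) compensator in which some states are set to zero when the error vanishes. The first examples are due to Clegg [5] and to Horowitz and Rosenbaum [6]. The closed loop can be modeled as an impulsive dynamical system [7] or as a hybrid inclusion [8]. Since a reset leaves the state on the hyperplane that triggered it, there is no evident lower bound on the time to the next reset. This is the main obstacle to well-posedness, that is, to existence, uniqueness and continuous dependence of solutions.

Building on [2], Baños, Mulero, Barreiro and Davó [1] studied this problem in the impulsive framework. Their main result has two parts.

- **(E)** A reset control system has a unique solution on $[0,\infty)$ from every initial condition if and only if its reset instants are well-posed. The latter property is equivalent to the invariance of a certain subspace, and it always holds for full reset and right reset compensators [1, Props. III.2–III.4].
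- **(C)** If the reset instants are well-posed, the solution depends continuously, in the Hausdorff distance, on every initial condition outside the reset set whose crossings are all transversal [1, Prop. IV.4].

The proof of (E) excludes Zeno solutions by a bound on the length of decreasing runs of reset intervals. That bound is quoted from [2], [3] and is used again in [4]. The proof of (C) combines two implicit function arguments, four moduli of continuity and a tree of cases. I know of no other proofs of these statements.

Neither (E) nor (C) can be proved in the stated generality, because both fail for some partial reset compensators. The contributions of this work are as follows.

- For full reset and right reset compensators, (E) and (C) are proved as stated, and transversality is needed only where a jump occurs (Propositions III.2 and IV.1). This class contains the Clegg integrator, the first order reset element, and the Horowitz and PI+CI compensators. One inequality, Lemma III.1, serves for both proofs. The resets of a perturbed solution are never counted.
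- Counterexamples to (E) and (C) are given for general partial reset (Examples III.1, III.2 and IV.1). The first also contradicts the bound on reset intervals as quoted in [1].
- For arbitrary compensators, (E) is proved for solutions continued through Zeno times (Proposition III.1). Statement (C) is proved before the first Zeno time, under an additional transversality condition on the after-reset states (Proposition IV.1).

Several ingredients are borrowed. The invariance criterion and its proof by analyticity come from [1]. Forward solutions are a standard notion for piecewise affine systems; see [9]. Absorbing a supremum norm on a short interval is a classical way of controlling zeros [12]. The counterexamples embed the bouncing ball [10] in a reset loop, and the estimate in Example III.2 is akin to the planar Zeno test in [11, Thm. 7]. The non-Zeno result [11, Thm. 4] assumes an invertible reset matrix and does not apply here. No result of these works is used in the proofs.

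Section II gives the definitions and a Gronwall estimate. Section III treats existence and uniqueness. Section IV treats continuous dependence and sensor noise.

## II. RESET CONTROL SYSTEMS AND THEIR SOLUTIONS

### A. Notation and background

Vector norms are Euclidean, matrix norms are spectral, and $x(t^+)$ is a right limit. The plant and the base compensator are
$$\dot x_p=A_px_p+B_p(v+d),\quad y=C_px_p,\qquad \dot x_r=A_rx_r+B_re,\quad v=C_rx_r+D_re .$$
The scalar error is $e=r-y$. The reference $r$ and the disturbance $d$ are Bohl functions, that is, outputs of autonomous LTI exosystems.

Let $w$ collect the compensator states that are reset. Let $z$ collect all other states of the compensator, the plant and the exosystems. With $x=(z,w)$, the *base system* $\dot x=Ax$ reads
$$\dot z=A_{11}z+A_{12}w,\qquad \dot w=A_{21}z+A_{22}w,\qquad e=Cx=C_1z. \tag{1}$$
The reset map is $A_R(z,w)=(z,0)$. It is applied on the *reset set* $\mathcal M$, where
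$$\mathcal M=\{x: Cx=0,\ w\ne0\},\qquad \mathcal F_R=\{x: Cx=0,\ w=0\},$$
$$\mathcal F_{RU}=\{p\in\mathcal F_R: C\mathrm e^{At}p\equiv0\}.$$

A compensator is *full reset* if all its states are reset. It is *right reset* if its non-reset states do not enter the equation for $w$. In both cases $A_{21}=BC_1$, where $B$ is the block of $B_r$ corresponding to $w$. Thus
$$\dot w=A_{22}w+Be. \tag{2}$$

Two facts about a real analytic function $g\not\equiv0$ will be used. Its zeros are isolated, and $|g|$ is strictly monotone on a small interval on either side of each zero.

### B. Solutions

**Definition II.1 (well-posed reset instants [1]):** *The reset instants are well-posed if, for every $p\notin\mathcal M$, the set $\{t>0:\mathrm e^{At}p\in\mathcal M\}$ is empty or has a least element.*

In that case one can follow the base system until it meets $\mathcal M$, apply $A_R$, and repeat. This produces reset instants $t_1<t_2<\cdots$ and a *solution* in the sense of [1]. It is left-continuous, jumps at the $t_k$, and is differentiable with $\dot x=Ax$ at every other $t>0$. Its domain is $[0,t_\infty)$, where $t_\infty=\lim t_k$, or $t_\infty=\infty$ if there are finitely many resets. It is a *Zeno solution* if $t_\infty<\infty$.

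**Definition II.2 (forward solution):** *A left-continuous function $x$ on $[0,\tau)$ is a forward solution if, at every $t$,*

- *$x(t^+)=A_Rx(t)$ when $Cx(t)=0$, and $x(t^+)=x(t)$ otherwise;*
- *$x(t+s)=\mathrm e^{As}x(t^+)\notin\mathcal M$ for all sufficiently small $s>0$.*

Every solution is a forward solution, but a forward solution may also continue beyond $t_\infty$.

### C. A Gronwall estimate

**Lemma II.1:** *Let $u$ be left-continuous on $[a,b]$ and let $\lambda,m\ge0$. Suppose that, for each $t\in[a,b)$, $\|u(t^+)\|\le\|u(t)\|$, and that $u$ is $C^1$ with $\|\dot u\|\le\lambda\|u\|+m$ on some interval $(t,t+\epsilon)$. Then*
$$\|u(t)\|\le \mathrm e^{\lambda(t-a)}\big(\|u(a^+)\|+m(t-a)\big),\qquad a<t\le b .$$

**Proof:** The function $\phi(t)=\mathrm e^{-\lambda(t-a)}\|u(t)\|-m(t-a)$ has no upward jumps, and it is nonincreasing just to the right of every point. Let $c>a$ be the supremum of those $t\le b$ for which $\phi\le\phi(a^+)$ on $(a,t]$. By left continuity the inequality holds at $c$. If $c<b$, it would persist beyond $c$. Hence $c=b$. $\square$

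Put $L=\|A\|$. Let $x$ be a forward solution and let $A_Rp=p$. A reset replaces $u=x-p$ by its orthogonal projection $A_Ru$, so
$$\|x(t)-p\|\le \mathrm e^{Lt}\big(\|x(0)-p\|+t\|Ap\|\big). \tag{3}$$
Taking $p=0$ shows that $x$ is bounded on bounded intervals. Lemma II.1 with $u=z-z(a)$ and $\lambda=0$ then shows that $z$, and hence $e$, is Lipschitz there. In particular, the equations $\dot z=A_{11}z+A_{12}w$ and $\dot e=CAx$ hold almost everywhere and can be integrated across resets.

## III. EXISTENCE AND UNIQUENESS OF SOLUTIONS

### A. Arbitrary compensators

**Proposition III.1:** *For any reset control system, the following are equivalent:*

1. *the reset instants are well-posed;*
2. *$\mathcal F_{RU}$ is $A$-invariant;*
3. *every initial condition has a unique forward solution on $[0,\infty)$.*

**Proof:** *1 ⇔ 2.* Let $p\notin\mathcal M$. If $C\mathrm e^{At}p\not\equiv0$, it has finitely many zeros in each bounded interval, so $p$ satisfies the condition in Definition II.1. Otherwise $p\in\mathcal F_{RU}$. The $w$-component of $\mathrm e^{At}p$ is analytic, so either $\mathrm e^{At}p\in\mathcal F_{RU}$ for all $t$, or $\mathrm e^{At}p\in\mathcal M$ for all small $t>0$. The condition holds in the first case and fails in the second.

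*3 ⇒ 1.* In the second case no forward solution starts at $p$.

*1 ⇒ 3.* Two forward solutions that agree on $[0,t)$ agree at $t$ by left continuity. If they agree at $t$, they agree slightly beyond $t$ by definition. This gives uniqueness.

By 1, a forward solution can be started from any state. Let $[0,\tau)$ be its maximal domain, and suppose that $\tau<\infty$. It suffices to show that $x$ has a limit at $\tau$, since restarting from that limit contradicts maximality.

If some interval $(a,\tau)$ contains no reset, then $x$ follows the base system there and has a limit. Otherwise there are reset instants $a$ arbitrarily close to $\tau$. For each of them, Lemma II.1 gives $\|w\|\le m(\tau-a)$ on $(a,\tau)$, where $m=\sup_{[0,\tau)}\|Ax\|$. Hence $w\to0$, while $z$ converges because it is Lipschitz. $\square$

The step 3 ⇒ 1 uses only existence, so it also proves the "only if" part of (E).

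### B. Full reset and right reset compensation

Under (2), the reset states are driven by the error alone. On a short interval, the error is therefore close to the analytic function obtained by ignoring those states.

**Lemma III.1 (comparison):** *Assume (2). There is $h_0>0$ with the following property. Let $x$ be a forward solution defined on $[a,b]$, with $b-a\le h_0$. Let $c\in[a,b]$ and $g(t)=C_1\mathrm e^{A_{11}(t-c)}z(c)$. Then*
$$\max_{[a,b]}|e-g|\le\frac12\Big(\max_{[a,b]}|g|+\|w(a^+)\|\Big). \tag{4}$$

**Proof:** Write $D=\max|e-g|$, $G=\max|g|$ and $W=\|w(a^+)\|$, and let $b-a\le1$. Since $|e|\le G+D$, Lemma II.1 and (2) give
$$\|w\|\le \mathrm e^{L}\big(W+\|B\|(G+D)\big)\quad\text{on }(a,b].$$
Variation of constants gives
$$e(t)-g(t)=\int_c^tC_1\mathrm e^{A_{11}(t-s)}A_{12}w(s)\,ds .$$
Hence $D\le K(b-a)(W+G+D)$, where $K>0$ depends only on the system. Take $h_0=\min\{1,1/(3K)\}$. $\square$

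**Proposition III.2:** *A reset control system with a full reset or right reset compensator has well-posed reset instants and no Zeno solutions. Thus every initial condition has a unique solution on $[0,\infty)$.*

**Proof:** Along the base solution from $p\in\mathcal F_{RU}$ one has $e\equiv0$, so $w\equiv0$ by (2). Therefore $\mathcal F_{RU}$ is invariant, and Proposition III.1 applies.

Suppose that $t_k\uparrow t_\infty<\infty$. Apply Lemma III.1 to the forward solution, with $a=t_k$ and $b=c=t_\infty$. The analytic function $g$ does not depend on $k$, and $g(t_\infty)=e(t_\infty)=0$. So for large $k$ the maximum of $|g|$ on $[t_k,t_\infty]$ is attained at $t_k$. Since $e(t_k)=0$ and $w(t_k^+)=0$,
$$|g(t_k)|\le\max_{[t_k,t_\infty]}|e-g|\le\tfrac12|g(t_k)| .$$
Thus $g$ and $e$ vanish on $[t_k,t_\infty]$. By (2), $w(t_{k+1})=0$, which contradicts $x(t_{k+1})\in\mathcal M$. $\square$

### C. General partial reset compensation

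*Example III.1 (a Zeno solution with well-posed reset instants).* Take the plant $1/s$ with no exogenous inputs, so that $e=-y$. Take a compensator with state $(\xi_1,\xi_2,w)$ and output $\xi_2+w$, in which only $w$ is reset. For a parameter $\gamma>0$, let the base system be
$$\dot y=\xi_2+w,\qquad \dot\xi_1=0,\qquad \dot\xi_2=(1-\gamma)\xi_1,\qquad \dot w=(1+\gamma)\xi_1 . \tag{5}$$
At a point of $\mathcal F_{RU}$ one has $y=w=0$, $\dot y=\xi_2=0$ and $\ddot y=2\xi_1=0$. So $\mathcal F_{RU}=\{0\}$, and the reset instants are well-posed.

From $(y,\xi_1,\xi_2,w)=(0,1,-\delta,0)$, with $\delta>0$, one gets $y=t(t-\delta)$. The first reset occurs at $t=\delta$ and leads to $(0,1,-\gamma\delta,0)$. The reset intervals are therefore
$$\delta,\ \gamma\delta,\ \gamma^2\delta,\ \dots$$
For $\gamma=\frac12$ the solution is Zeno, with $t_\infty=2\delta$.

It has no extension to $[0,\infty)$ in the sense of [1]. Indeed, its limit $(0,1,0,0)$ lies outside $\mathcal M$, so an extension would need $\dot w(t_\infty)=\frac32$. This is impossible, because $w(t)\ge0=w(t_\infty)$ for $t<t_\infty$. Thus (E) is false as stated.

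Example III.1 has $B_r=0$, which (E) allows. The next example shows that minimality assumptions would not restore (E).

*Example III.2 (minimal plant and compensator).* Take the plant $1/s$, an exponential disturbance, and the base compensator $(s+3)/s^2$:
$$\dot d=-d,\qquad \dot y=\xi+w+d,\qquad \dot\xi=-y,\qquad \dot w=3\xi .$$
If $y\equiv0$, then $\xi$ is constant, $w$ is affine and $\xi+w+d\equiv0$. This forces $d=\xi=w=0$, so again $\mathcal F_{RU}=\{0\}$.

Put $\eta=\xi+d$. At $p=(d,y,\xi,w)=(-1,0,1,0)$ one has $\dot\eta=1$ and $\ddot y=4$. Choose a neighborhood $U$ of $p$ in which $\frac34\le\dot\eta\le\frac54$, $3\le\ddot y\le5$ and $\dot w>0$. Within $U$, an arc starting with $y=w=0$ and $\eta=-\delta<0$ is reset after a time in $[\frac25\delta,\frac23\delta]$. At that time $-\eta\in[\frac16\delta,\frac7{10}\delta]$. The successive reset intervals thus sum to at most $\frac{20}9\delta$.

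For small $\delta$, (3) shows that the forward solution from $(-1-\delta,0,1,0)$ does stay in $U$ throughout $[0,3\delta]$. Hence the solution from that point is Zeno.

## IV. CONTINUOUS DEPENDENCE ON THE INITIAL CONDITION

### A. Definition and a motivating example

In this section the reset instants are assumed to be well-posed. The Hausdorff distance is
$$d_H(X,Y)=\max\Big\{\sup_{p\in X}\operatorname{dist}(p,Y),\ \sup_{p\in Y}\operatorname{dist}(p,X)\Big\}.$$

**Definition IV.1 (continuous dependence):** *Let $x$ be the solution from $x_0$. It depends continuously on the initial condition at $x_0$ if, for every $T\in[0,t_\infty)$ that is not one of its reset instants, the forward solutions $x^*$ satisfy*
$$d_H\big(x^*([0,T]),x([0,T])\big)\to0\quad\text{as }x^*(0)\to x_0 .$$

For systems without Zeno solutions this is exactly [1, Def. IV.1]. The hypothesis of (C) is that $x_0\notin\mathcal M$ and that $CAx(t)\ne0$ at every crossing of the hyperplane $Cx=0$. By left continuity, it concerns the state before each jump.

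*Example IV.1 (failure of continuous dependence).* Take (5) with $\gamma=1$. Then $\xi_1$ and $\xi_2$ are constant, so consecutive resets of any solution are equally spaced. There are no Zeno solutions.

From $x_0=(-1,1,0,0)$ one gets $y=t^2-1$ up to $t=1$, where $CAx(1)=-2\neq0$. The state is reset to $(0,1,0,0)$. Afterwards $y=(t-1)^2$, and there is no further crossing. So the hypothesis of (C) holds.

From $(-1,1,-\delta,0)$, with $\delta>0$, the first reset leads to $(0,1,-\delta,0)$. By Example III.1, the solution then repeats forever an arc on which $y\le0$. Thus the perturbed solution always has $y\le0$, whereas the unperturbed one has $y(2)=1$. For $T=2$, the Hausdorff distance is at least $1$ for every $\delta>0$. So (C) is false as stated.

### B. Crossings near an after-reset state

In Example IV.1, perturbed solutions keep crossing long after the unperturbed one has left the hyperplane. The next lemma gives two conditions, each of which prevents this.

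**Lemma IV.1:** *Let $p\in\mathcal F_R\setminus\mathcal F_{RU}$, and assume (2) or $CAp\ne0$. Then every sufficiently small $h>0$ has the following property. If $x^j$ are forward solutions with $x^j(0)\to p$, and $s_j\in[0,h]$ are zeros of $e^j=Cx^j$, then $s_j\to0$.*

**Proof:** Assume (2). Write $p=(z_0,0)$ and $g(t)=C_1\mathrm e^{A_{11}t}z_0$. If $g\equiv0$, then $(\mathrm e^{A_{11}t}z_0,0)$ would solve the base system with zero error, and $p$ would lie in $\mathcal F_{RU}$. So $g\not\equiv0$. As $g(0)=0$, the function $|g|$ is strictly increasing on $[0,h]$ for small $h\le h_0$.

Apply (4) to $x^j$ with $a=c=0$ and $b=s_j$. The comparison functions converge uniformly to $g$, and $w^j(0^+)\to0$. Therefore
$$|g(s_j)|\le\tfrac12|g(s_j)|+o(1),$$
which forces $s_j\to0$.

Now assume $CAp\ne0$. By (3), for small $h$ and large $j$ one has $|CAx^j-CAp|\le\frac12|CAp|$ on $[0,h]$. Integrating $\dot e^j=CAx^j$ over $[0,s_j]$ gives $\frac12|CAp|\,s_j\le|e^j(0)|\to0$. $\square$

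### C. A sufficient condition for continuous dependence

**Proposition IV.1:** *Consider a reset control system with well-posed reset instants. Let $x$ be the solution from $x_0\notin\mathcal M$, and suppose that $CAx(t_k)\ne0$ at every reset instant. Suppose also that either*

- *(a) the compensator is full reset or right reset, or*
- *(b) $CAx(t^+)\ne0$ for every $t\in[0,t_\infty)$ with $x(t^+)\in\mathcal F_R\setminus\mathcal F_{RU}$.*

*Then the solution depends continuously on the initial condition at $x_0$.*

**Proof:** Let $x^j$ be forward solutions with $x^j(0)\to x_0$. Steps 1 and 2 show that, for instants $s_j\ge0$,
$$s_j\to s<t_\infty\quad\Longrightarrow\quad \operatorname{dist}\big(x^j(s_j),\{x(s),x(s^+)\}\big)\to0 . \tag{6}$$

*Step 1: the first arc.* Put $\psi(t)=\mathrm e^{At}x_0$. If $x_0\in\mathcal F_{RU}$, invariance gives $x=\psi=A_R\psi$. A reset of $x^j$ then projects $x^j-\psi$, so Lemma II.1 gives $\|x^j(t)-x(t)\|\le\mathrm e^{Lt}\|x^j(0)-x_0\|$. This proves (6) in that case.

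Otherwise $C\psi\not\equiv0$. Let $\theta$ be its first positive zero, or $\infty$ if there is none. Fix a small $h\in(0,\theta)$. Let $r_j$ be the last zero of $e^j$ in $[0,h]$, or $0$ if there is none.

If $Cx_0\ne0$, continuity of the base flow shows that there is no such zero for large $j$. If $Cx_0=0$, Lemma IV.1 and (3) apply with $p=x_0$. In both cases,
$$r_j\to0,\qquad \sup_{[0,r_j]}\|x^j-x_0\|\to0,\qquad x^j(r_j^+)\to x_0 .$$
Hence $\psi^j(t)=\mathrm e^{A(t-r_j)}x^j(r_j^+)$ converges to $\psi$ uniformly on bounded intervals.

Let $\sigma_j$ be the first zero of $C\psi^j$ after $h$, or $\infty$ if there is none. For large $j$, $x^j=\psi^j$ on $(r_j,\sigma_j]$. Since $C\psi$ has no zero in $[h,\theta)$, one has $\liminf\sigma_j\ge\theta$. When $\theta<\infty$, there are two possibilities.

- If $x(\theta)\in\mathcal M$, transversality makes $C\psi$ change sign at $\theta$. So $\sigma_j\to\theta$, and $x^j(\sigma_j^+)=A_R\psi^j(\sigma_j)\to A_Rx(\theta)$.
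- If $x(\theta)\in\mathcal F_R$, replace $\sigma_j$ by $\min\{\sigma_j,\theta\}$. Then both $x^j(\sigma_j)$ and $A_Rx^j(\sigma_j)$ tend to $x(\theta)$.

In all cases,
$$\sigma_j\to\theta,\qquad \sup_{[0,\min\{\sigma_j,s+1\}]}\|x^j-\psi\|\to0,\qquad x^j(\sigma_j^+)\to x(\theta^+)\ \text{ if }\theta<\infty . \tag{7}$$

*Step 2: induction.* Let $N$ be the number of $t\in(0,s]$ with $e(t)=0$ and $x(t)\notin\mathcal F_{RU}$. It is finite, since $x$ has finitely many arcs on $[0,s]$ and each arc either lies in $\mathcal F_{RU}$ or contains finitely many zeros of $e$. Argue by induction on $N$, for all $x_0$ satisfying the hypotheses. By Step 1, one may assume $x_0\notin\mathcal F_{RU}$. After splitting the sequence in two, it suffices to treat the following cases.

If $s_j\le\sigma_j$ for all $j$, then $s\le\theta$, and (7) gives $x^j(s_j)\to\psi(s)=x(s)$.

If $s_j>\sigma_j$ for all $j$, then $\theta\le s$, and $\theta$ is one of the $N$ instants. In particular, this case does not occur when $N=0$. Restart $x^j$ from $x^j(\sigma_j^+)$ and $x$ from $x(\theta^+)\notin\mathcal M$. The new initial conditions converge by (7), the hypotheses are inherited, and $N$ drops by one. The induction hypothesis, applied to $s_j-\sigma_j\to s-\theta$, gives (6).

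*Step 3: the Hausdorff distance.* Let $T<t_\infty$ not be a reset instant, and put $X=x([0,T])$. For each $s\in[0,T]$, both $x(s)$ and $x(s^+)$ lie in the closure of $X$. By (6) and compactness of $[0,T]$,
$$\sup_{0\le t\le T}\operatorname{dist}(x^j(t),X)\to0 .$$
Conversely, the values of $x$ at non-reset instants are dense in the bounded set $X$, by left continuity. For any $\epsilon>0$, finitely many of them form an $\epsilon$-net of $X$. At each of these instants $x^j(t)\to x(t)$, by (6). So for large $j$ every point of $X$ lies within $2\epsilon$ of $x^j([0,T])$. $\square$

In case (a) there are no Zeno solutions, by Proposition III.2. Hence (C) holds in its original sense, with no condition at crossings that produce no jump. In case (b), the only addition to the hypothesis of (C) concerns after-reset states outside $\mathcal F_{RU}$. Example IV.1 shows that this addition cannot be omitted.

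### D. Sensitivity to sensor noise

**Proposition IV.2:** *Let the compensator be full reset or right reset. Let $x$ be the solution from $x_0\notin\mathcal M$, with $CAx(t_k)\ne0$ at every reset instant. Replace the error by $r-y-C_nn$, where $\dot n=A_nn$, and let $(x^*,n)$ be the solution from $(x_0,n_0)$. Then, for every $T\ge0$ that is not a reset instant of $x$,*
$$d_H\big(x^*([0,T]),x([0,T])\big)\to0\quad\text{as }n_0\to0 .$$

**Proof:** Include $n$ in $z$. The enlarged system has the form (1)–(2). Its solution from $(x_0,0)$ is $(x,0)$, with the same error and the same reset instants as $x$. Apply Proposition IV.1(a) and discard the $n$-component, which does not increase distances. $\square$

This contains [1, Prop. IV.5], whose hypotheses exclude tangential resets.

## V. CONCLUSIONS

For full reset and right reset compensators, the comparison (4) is the central step in both parts of well-posedness. Applied backward from an accumulation point, it excludes Zeno solutions. Applied forward from an after-reset state, it confines the extra resets of perturbed solutions to a vanishing time interval. This gives continuous dependence at initial conditions outside the reset set whose resets are transversal.

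When a non-reset compensator state drives the reset states, the loop can behave like a bouncing ball, and both conclusions can fail even with well-posed reset instants. Propositions III.1 and IV.1(b) give versions that remain valid in that case.
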